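# Polylogarithmic approximation of classification cost in ensembles of classifiers, allowing a small probability of error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected cost of computing the vote of $m$ linear threshold classifiers, when each attribute must be paid for and the attributes are independent with known distributions. Allen and Hellerstein obtained approximation factors that are at least linear in $m$, and asked whether better factors are possible if the prediction need not always be exact. We show that an exponential improvement is possible. We give a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, that outputs the majority vote with probability at least $1-\varepsilon$. Its expected cost is $O(\log^6(m/\varepsilon))$ times that of the best strategy that determines a majority of agreeing classifiers. The factor does not depend on the number of attributes, the costs, the probabilities or the coefficients. Assuming the Almost-Exponential Time Hypothesis, no deterministic polynomial-time algorithm achieves a polylogarithmic factor without error.

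## 1 Introduction

Suppose that an ensemble of $m$ linear threshold classifiers has been trained, and that we must apply it to an example whose $n$ attributes are unknown. Each attribute can be tested for a price, and each test may be chosen in light of the earlier results. The attributes are independent, with known distributions. We want to find the prediction of the ensemble at small expected cost.

For one classifier, Deshpande et al. gave a 3-approximation algorithm [2]. Allen and Hellerstein [1] took up the problem for ensembles. They obtained a factor of $2m+1$ for determining some classifier, and a factor of $O(m\log(mD_{max}))$ for determining a majority of agreeing classifiers. Here $D_{max}$ bounds the sum of the magnitudes of a classifier's integer coefficients, and the majority algorithm takes time exponential in $m$. Ghuge et al. later gave a polynomial-time $O(m^2\log m)$-approximation [3]. For the special case of an $m$-term monotone DNF formula, the factor in [4] is also at least linear in $m$.

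Allen and Hellerstein asked whether these factors improve when occasional mistakes are tolerated. We show that they do. Let OPT be the optimal expected cost in their model, where testing continues until enough individual classifiers are known to agree. Our algorithm (Theorem 2) errs with probability at most $\varepsilon$, over the input and its own random choices, and runs in time polynomial in the input size and $1/\varepsilon$. Its expected cost is:

- $O(\log^6(m/\varepsilon))\cdot\mathrm{OPT}$ for the majority vote;
- $O(\log^6(m/\varepsilon))\cdot\mathrm{OPT}$ for a value predicted by at least $z\le\lceil m/2\rceil$ classifiers;
- $O(\log^5(m/\varepsilon)\log(W/\varepsilon))\cdot\mathrm{OPT}$ for a weighted vote, with positive integer weights of total $W$.

Thus an error probability of $m^{-100}$ already gives a polylogarithmic factor in polynomial time. The algorithm returns only the value, and need not name classifiers that predict it. If the attributes are binary and the coefficients non-negative, then OPT for a vote equals the cost of the best decision tree computing that vote. This covers monotone DNF formulas under every product distribution. We also show that, under a complexity assumption, the error cannot be removed.

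The closest earlier work that allows errors is by Blanc et al. [5]. For any function $f$ under the uniform distribution, they achieve error $O(\varepsilon)$ with factor $\mathrm{Inf}(f)/\varepsilon^2$, where $\mathrm{Inf}(f)$ is the total influence. They compete with the best strategy of error $\varepsilon$, which is a stronger benchmark than ours. Their factor is $O(\log m)/\varepsilon^2$ for DNF formulas. However, it can be of order $\sqrt n$ for a single linear threshold classifier, and it is polynomial in $1/\varepsilon$. To our knowledge, ours is the first factor for the majority vote that is polylogarithmic in $m$ and independent of $n$.

## 2 Background

We first describe the techniques we build on, and then give definitions.

The algorithms in [1, 2] use a submodular utility function that measures progress toward a certificate. Combining $m$ classifiers multiplies their goal values, which leads to the linear dependence on $m$. Blanc et al. [5] instead test the attribute with the best ratio of influence to cost. An inequality of O'Donnell et al. [6] shows that this ratio is large, and total influence serves as a potential function.

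We keep that outline, but replace influence by a measure of information. Smoothed influences were used to grow decision trees in [7], and entropies conditioned on random sets of coordinates appear in [8]. We also use the revealment argument of Schramm and Steif [9], and Peres's idea of dividing the attributes of a threshold function into random groups [10]. The main new step is Theorem 1. It relates the tests needed to determine a classifier to the information they carry about an arbitrary event, even a rare one.

Each attribute $x_i$ has a cost $c_i>0$ and takes finitely many values, each with a given positive probability. Classifier $f^j$ equals 1 if $\sum_i a_i^j(x_i)\ge\theta^j$, and 0 otherwise. The functions $a_i^j$ are arbitrary, so linear threshold classifiers are included. Classifier $f^j$ has a positive integer *vote* $u_j$, and $W=\sum_j u_j$.

We are given positive integer *quotas* $z_0,z_1$ with $z_0+z_1\le W+1$. A value $v\in\{0,1\}$ is *valid* for $x$ if
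$$\sum_{j:\,f^j(x)=v}u_j\ \ge\ z_v .$$
Some value is always valid. If $z_0+z_1=W+1$, the valid value is unique and is the outcome of a weighted vote. Unit votes with $z_0=z_1=z$ give the $z$-of-$m$ problem of [1].

A *strategy* tests attributes adaptively. Its *transcript* lists the tests and their results. If it tests $x_i$ with probability $\rho_i$, its expected cost is $\sum_i\rho_ic_i$. A transcript *certifies* $f^j=v$ if $f^j=v$ on every input consistent with it. A strategy is *exact* if its final transcript always certifies, for some $v$, that classifiers of total vote at least $z_v$ equal $v$. OPT is the minimum expected cost of an exact strategy.

By shifting the summands, and negating them when $v=0$, we can write the event $f^j=v$ as
$$\sum_i w_i^j(x_i)\ge t^j,\qquad\text{where each } w_i^j \text{ has minimum value } 0. \tag{1}$$
Testing a set $Q$ of attributes certifies this event if and only if $\sum_{i\in Q}w_i^j(x_i)\ge t^j$. The form (1) is preserved when some attributes are fixed.

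Given $0<\varepsilon\le1/2$, we use the following parameters. The constants are not optimized.
$$\ell=1000,\quad \eta=\frac1\ell,\quad \gamma=\frac{\varepsilon}{12m},\quad L=\Big\lceil\ln\frac{14m}{\eta\gamma}\Big\rceil,\quad K=8\ell^3L,\quad \Lambda=\frac{32K^2L}{\eta^3}.$$
Thus $L=O(\log(m/\varepsilon))$, $\Lambda=O(L^3)$, and
$$14\,m\,e^{-L}\le\eta\gamma. \tag{2}$$

For a real function $F$ of the input, let $\|F\|^2=\mathbb E F^2$. Let $\mathbb E_iF$ be the average of $F$ over attribute $i$, and let $\mathrm{Inf}_i(F)=\|F-\mathbb E_iF\|^2$. The next lemma is a variant of the Schramm–Steif argument [9].

**Lemma 1.** *Run a possibly randomized strategy on a random input $y$. Let $Q$ be the set it tests, and suppose $\Pr[i\in Q]\le\rho_i$ for all $i$. Let $y'$ be an independent input, and let $\tilde y$ agree with $y$ on $Q$ and with $y'$ elsewhere. For every $F$ and every integer $d\ge1$,*
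$$\mathbb E\big(F(\tilde y)-F(y')\big)^2\le 4d\sum_i\rho_i\,\mathrm{Inf}_i(F)+\frac8d\sum_i\mathrm{Inf}_i(F).$$

*Proof.* Given the transcript, the untested attributes of $y$ have their original distribution. So $\tilde y$ is distributed as $y$.

Write $F=\sum_S F_S$ for the orthogonal decomposition of $F$ [11, Chapter 8]. Here $F_S$ depends only on the attributes in $S$, $\mathbb E_iF_S=0$ for $i\in S$, and $\mathrm{Inf}_i(F)=\sum_{S\ni i}\|F_S\|^2$. Put $F_k=\sum_{|S|=k}F_S$.

Condition on the transcript, and let $|S|=|S'|=k$. The expectation of $F_S(\tilde y)F_{S'}(y')$ vanishes unless $S'\subseteq S\setminus Q$. In that case $S'=S$ is disjoint from $Q$, and the expectation is $\|F_S\|^2$. Hence
$$\mathbb E\big(F_k(\tilde y)-F_k(y')\big)^2=2\sum_{|S|=k}\|F_S\|^2\Pr[S\cap Q\ne\emptyset]\le2\sum_{|S|=k}\|F_S\|^2\sum_{i\in S}\rho_i .$$
By Cauchy–Schwarz, the mean squared difference for $F_1+\dots+F_d$ is at most $2d\sum_i\rho_i\mathrm{Inf}_i(F)$. For $\sum_{k>d}F_k$ it is at most $4\sum_{k>d}\|F_k\|^2\le\frac4d\sum_i\mathrm{Inf}_i(F)$. Now use $(a+b)^2\le2a^2+2b^2$. □

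### Construction of the Information Measure

Let $h(g)=g\ln(1/g)$ on $[0,1]$, with $h(0)=0$. This function is concave, and its tangent at $e^{-L}$ gives
$$h(g)\le Lg+e^{-L}. \tag{3}$$

For an event $A$ and a set $N$ of attributes, let $G_N(x)$ be the probability of $A$ given the attributes of $x$ outside $N$. Let $N$ contain each attribute independently with probability $1/K$, and define
$$H(A)=\mathbb E_{N,x}\,h(G_N(x)),\qquad \Delta_i(A)=H(A)-\mathbb E_{x_i}H(A\mid x_i).$$
Here $H(A\mid x_i)$ is the same quantity, computed on the other attributes after $x_i$ is fixed. So $\Delta_i(A)$ is the expected decrease in $H(A)$ caused by testing $x_i$.

**Lemma 2.** *If $\Pr[A]=q$, then $0\le H(A)\le h(q)$, and*
$$0\le\mathbb E_N\,\mathrm{Inf}_i\big(\sqrt{G_N}\big)\le K\Delta_i(A)\ \text{ for all } i,\qquad\qquad\sum_i\Delta_i(A)\le h(q).$$

*Proof.* The bounds on $H(A)$ follow from $h\ge0$ and Jensen's inequality. For $i\notin N$, put
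$$e_i(N)=\mathbb E\,h(G_{N\cup\{i\}})-\mathbb E\,h(G_N)=\mathbb E\Big[G_N\ln\frac{G_N}{\mathbb E_iG_N}\Big].$$
Let $\bar e_i(t)$ be the mean of $e_i(N)$ when $N$ contains each attribute other than $i$ independently with probability $t$. Conditioning on whether $i\in N$ in the definition of $H(A)$ gives $\Delta_i(A)=\bar e_i(1/K)/K$.

The inequality $a\ln(a/b)\ge2a-2\sqrt{ab}$ gives
$$e_i(N)\ge\mathbb E\big(\sqrt{G_N}-\sqrt{\mathbb E_iG_N}\big)^2\ge\mathrm{Inf}_i\big(\sqrt{G_N}\big).$$
The last step holds because $\mathbb E_iF$ is the closest function to $F$ that does not depend on $x_i$. The influence is zero when $i\in N$, so the bound on influences follows.

The function $a\ln(a/b)$ is jointly convex, so averaging over a further attribute cannot increase $e_i(N)$. Thus $\bar e_i$ is non-increasing. Give the attributes independent uniform times in $[0,1]$, and add them to $N$ in order of time. The increments $e_i(N)$ sum to $h(q)-\mathbb E\,h(\mathbf 1_A)=h(q)$. Therefore
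$$h(q)=\sum_i\int_0^1\bar e_i(t)\,dt\ \ge\ \sum_i\frac{\bar e_i(1/K)}K=\sum_i\Delta_i(A).\qquad\square$$

## 3 Determining one of $m$ linear threshold classifiers

Fix $v\in\{0,1\}$, and let $V_j$ be the event $f^j=v$, written in the form (1). Consider a strategy $\mathcal S$ that runs on a random input $x$, tests a set $Q$, and outputs $J\in\{1,\dots,m\}\cup\{\bot\}$. It may use private randomness, but it may output $j$ only if its transcript certifies $V_j$. Put
$$\rho_i=\Pr[i\in Q],\qquad p=\Pr[J\ne\bot],\qquad D(A)=\sum_i\rho_i\Delta_i(A).$$

We compare $x$ with a slightly perturbed input $y$. Let $\xi$ be an independent random input. Give each attribute $i$ an independent uniform *label* $\beta_i\in\{0,\dots,K-1\}$. Set $y_i=\xi_i$ if $\beta_i\le\ell$, and $y_i=x_i$ otherwise.

The following theorem says that when $D(A)$ is small, a classifier certified on $x$ has a good chance of keeping its value on $y$, even conditioned on $y\in A$.

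**Theorem 1.** *For every such strategy and every event $A$, with $q=\Pr[A]$,*
$$\Pr[J\ne\bot,\ y\in A\cap V_J]\ \ge\ q\,(p/5-5\eta)-2e^{-L}-\Lambda D(A).$$

We first show that conditioning on $y\in A$ has little effect on what the strategy sees. Let $N=\{i:\beta_i=0\}$. This set has the distribution used to define $H$.

**Lemma 3.** *Let $\chi\in[0,1]$ be a function of the transcript of $\mathcal S$, the output $J$, the labels, and the values $y_i$ for $i\in Q\setminus N$. For every event $A$, with $q=\Pr[A]$,*
$$\big|\,\mathbb E[\chi\,\mathbf 1_A(y)]-q\,\mathbb E\chi\,\big|\le2\eta q+e^{-L}+\Lambda D(A).$$

*Proof.* Fix the labels. Then $y$ has the input distribution, and it is independent of the $x_i$ with $\beta_i\le\ell$. Define a strategy $\mathcal S'$ on input $y$ that simulates $\mathcal S$ and answers a request for $x_i$ as follows.

- If $\beta_i>\ell$, it tests $y_i$ and answers with that value.
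- If $1\le\beta_i\le\ell$, it tests $y_i$ but answers with a private sample of attribute $i$.
- If $\beta_i=0$, it answers with a private sample and makes no test.

This reproduces the joint distribution of $\chi$ and $y$. The strategy $\mathcal S'$ can compute $\chi$, and it tests attribute $i$ with probability at most $\rho_i$.

Define $y'$ and $\tilde y$ for $\mathcal S'$ as in Lemma 1. Since $\mathcal S'$ never tests an attribute in $N$,
$$\mathbb E[\chi\mathbf 1_A(y)]=\mathbb E[\chi G_N(y)]=\mathbb E[\chi G_N(\tilde y)].$$
Also $q\,\mathbb E\chi=\mathbb E[\chi G_N(y')]$, by independence. Let $F=\sqrt{G_N}$, so $\|F\|^2=q$. By Cauchy–Schwarz, the two expectations differ by at most
$$\mathbb E\big|F(\tilde y)^2-F(y')^2\big|\le2\sqrt q\,\Big(\mathbb E\big(F(\tilde y)-F(y')\big)^2\Big)^{1/2}\le\eta q+\frac1\eta\,\mathbb E\big(F(\tilde y)-F(y')\big)^2 .$$
Apply Lemma 1 with $d=8KL/\eta^2$, average over the labels, and apply Lemma 2. The resulting bound is
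$$\eta q+\frac{4dK}\eta D(A)+\frac{8K}{\eta d}h(q)=\eta q+\Lambda D(A)+\frac\eta L h(q).$$
Inequality (3) completes the proof. □

*Proof of Theorem 1.* For each classifier $j$ and label $k$, let
$$Z_k^j=\sum_{i:\,\beta_i=k}\big(w_i^j(\xi_i)-w_i^j(x_i)\big).$$
When $J\neq\bot$, write $Z_k^J=X_k+Y_k$, where $X_k$ collects the terms with $i\in Q$ and $Y_k$ the other terms.

*Step 1: the perturbation is often favorable.* Call a set $I$ of $\ell$ labels *good for $j$* if
$$\sum_{k\in I}Z_k^j+\min_{k\in I}Z_k^j\ge0 .$$
For fixed $j$ and fixed labels, the $Z_k^j$ are independent and symmetric about zero. Condition on their absolute values, and choose a term in $I$ of largest absolute value. If this term is non-negative and the other terms have a non-negative sum, then $I$ is good. So $I$ is good with probability at least $1/4$.

Partition the $K$ labels into $K/\ell$ sets of size $\ell$, one of which is $\{1,\dots,\ell\}$. By Hoeffding's inequality and a union bound, at least a fifth of these sets are good for each $j$, except with probability $m\,e^{-K/(200\ell)}\le\eta$. The labels are independent of $(x,\xi,J)$, so all the sets have the same probability of being good for $J$. Hence
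$$\Pr\big[J\ne\bot,\ \{1,\dots,\ell\}\text{ is good for }J\big]\ge(p-\eta)/5. \tag{4}$$

*Step 2: restricting to the tested attributes.* Condition on the transcript, on an output $J\ne\bot$, and on the labels. The values $x_i,\xi_i$ for $i\notin Q$ are still independent samples. Under this conditioning, let $\mu\ge0$ be the least number with $\frac1K\sum_k\Pr[|Y_k|>\mu]\le\eta^2$. By minimality,
$$\frac1K\sum_k\Pr[|Y_k|\ge\mu]\ge\eta^2. \tag{5}$$

The number $\mu$ depends only on $Q$, $J$ and the labels, and it is unchanged if the labels are renamed. Removing the conditioning, symmetry gives $\Pr[J\ne\bot,\ |Y_k|>\mu]\le\eta^2$ for each $k$.

Let $C$ be the event that $J\ne\bot$ and
$$\sum_{k=1}^\ell X_k+\min_{1\le k\le\ell}X_k\ge-(\ell+1)\mu. \tag{6}$$
It occurs whenever the event in (4) occurs and $|Y_1|,\dots,|Y_\ell|\le\mu$. So $\Pr[C]\ge(p-\eta)/5-\ell\eta^2\ge p/5-2\eta$. The indicator of $C$ satisfies the hypothesis of Lemma 3, and therefore
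$$\Pr[C,\ y\in A]\ge q\,(p/5-4\eta)-e^{-L}-\Lambda D(A). \tag{7}$$

*Step 3: the untested attributes make up the loss in (6).* Use the conditioning of Step 2 again. Let
$$R_k=\sum_{i\notin Q,\ \beta_i=k}w_i^J(y_i),\qquad R=\sum_kR_k .$$
The $R_k$ are independent and non-negative. Each $Y_k$ is the difference of two non-negative variables distributed as $R_k$. Thus $\Pr[R_k\ge\mu]\ge\frac12\Pr[|Y_k|\ge\mu]$.

By (5), the expected number of labels $k$ with $R_k\ge\mu$ is at least $K\eta^2/2=4\ell L$. By the Chernoff bound, there are at least $2\ell L\ge\ell+1$ such labels, except with probability $e^{-\ell L/2}$. Removing the conditioning,
$$\Pr[J\ne\bot,\ R<(\ell+1)\mu]\le e^{-L}. \tag{8}$$

*Step 4: label 0 is rarely the worst.* Suppose that $C$ occurs, that $R\ge(\ell+1)\mu$, and that $y\notin V_J$. Since the transcript certifies $V_J$ on $x$,
$$\sum_{i\in Q}w_i^J(x_i)+\sum_{k=0}^\ell X_k+R=\sum_iw_i^J(y_i)<t^J\le\sum_{i\in Q}w_i^J(x_i).$$
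Together with (6), this gives
$$X_0<-(\ell+1)\mu-\sum_{k=1}^\ell X_k\le\min_{1\le k\le\ell}X_k .$$
So $X_0$ is the unique minimum of $X_0,\dots,X_\ell$.

Permuting the labels $0,\dots,\ell$ preserves the joint distribution. It leaves $x$, $y$, $Q$ and $J$ unchanged, and it permutes $X_0,\dots,X_\ell$. Hence the probability that $J\neq\bot$, $y\in A$ and $X_0$ is the unique minimum is at most $q/(\ell+1)\le\eta q$. Subtracting this and (8) from (7) proves the theorem. □

## 4 Finding a value predicted by at least $z$ of $m$ classifiers

We now describe the algorithm, for general votes and quotas. Let $b$ be the partial assignment recording its tests so far. When we discuss a single round, probabilities and the quantities $H$ and $\Delta_i$ refer to the untested attributes, with $b$ fixed. The results of Sections 2 and 3 apply to this residual problem.

The algorithm *credits* a classifier to $v$ once the classifier is almost certain to equal $v$. For each $v\in\{0,1\}$ it keeps the set $U_v$ of classifiers not yet credited to $v$. Initially $U_v$ contains every classifier. The remaining quota, and the event that it is missed, are
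$$r_v=z_v-\sum_{j\notin U_v}u_j,\qquad A^v=\Big\{x:\sum_{j\in U_v,\ f^j(x)=v}u_j<r_v\Big\}.$$

When $v$ is fixed, we write $U,r,A$ for $U_v,r_v,A^v$. For $r\ge1$ and $j\in U$, let
$$A_j=A\cap V_j,\quad B_j=\{f^j\ne v\},\quad q=\Pr[A],\quad q_j=\Pr[A_j],\quad\lambda_j=\frac{\min(u_j,r)}r .$$
On $A$, the classifiers in $U$ that equal $v$ have total vote less than $r$. Therefore
$$\sum_{j\in U}\lambda_jq_j\le q. \tag{9}$$

The *score* of an untested attribute $i$ is $\sigma_i=\sigma_i^0+\sigma_i^1$, where
$$\sigma_i^v=\frac1q\bigg[\Delta_i(A)+\sum_{j\in U}\lambda_j\Big(\Delta_i(A_j)+\frac{q_j}{\Pr[B_j]}\,\Delta_i(B_j)\Big)\bigg].$$

Let $T=1+540L^2\ln(4W/\gamma^2)$. The algorithm starts a counter at zero and repeats the following round.

1. For each $v$ and each $j\in U_v$, estimate $\Pr[f^j\ne v]$ to within $\gamma$. If the estimate is at most $2\gamma$, remove $j$ from $U_v$.
2. For each $v$, estimate $\Pr[A^v]$ to within $\gamma$. If an estimate is at most $2\gamma$, output that $v$ and stop.
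3. If the counter exceeds $T$, output 0 and stop.
4. Compute estimates $\hat\sigma_i\in[\sigma_i,\sigma_i+1/n]$. Choose an untested $i$ maximizing $\hat\sigma_i/c_i$, add $\hat\sigma_i$ to the counter, and test $x_i$.

For now, assume that all estimates have the stated accuracy. Whenever step 4 is reached, both values of $v$ satisfy
$$r\ge1,\qquad q>\gamma,\qquad\Pr[B_j]>\gamma\ \text{ for all }j\in U. \tag{10}$$
So the scores are defined. If every attribute has been tested, step 1 credits each classifier to its true value, and step 2 stops.

The analysis has two parts. Every exact strategy must test attributes of substantial total score, while the algorithm is unlikely to accumulate much score.

**Lemma 4.** *Suppose step 4 is reached. If an exact strategy for the residual problem tests each attribute $i$ with probability $\rho_i$, then $\sum_i\rho_i\sigma_i\ge1/(100\Lambda)$.*

*Proof.* Choose $v$ such that the strategy certifies the quota $z_v$ with probability at least $1/2$. Let $D(\cdot)=\sum_i\rho_i\Delta_i(\cdot)$. For $j\in U$, let $\chi_j$ indicate that the final transcript certifies $V_j$, and let $p_j=\mathbb E\chi_j$.

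First apply Theorem 1 to the event $B_j$, with output $J=j$ if $\chi_j=1$ and $J=\bot$ otherwise. The left side is zero, since $B_j\cap V_j$ is empty. By (2) and (10),
$$p_j\le26\eta+5\Lambda\,\frac{D(B_j)}{\Pr[B_j]}. \tag{11}$$

Next we choose a different output. If the quota $z_v$ is not certified, let $J=\bot$. Otherwise $\sum_{j\in U}u_j\chi_j\ge r$, and so $\sum_{j\in U}\lambda_j\chi_j\ge1$. In this case choose $J=j\in U$ with probability proportional to $\lambda_j\chi_j$. That probability is at most $\lambda_j\chi_j$.

Apply Theorem 1 to $A$, and then Lemma 3 to each $A_j$:
$$\begin{aligned}
q\Big(\frac1{10}-5\eta\Big)-2e^{-L}-\Lambda D(A)&\le\Pr[J\ne\bot,\ y\in A\cap V_J]\\
&\le\sum_{j\in U}\lambda_j\,\mathbb E[\chi_j\mathbf 1_{A_j}(y)]\\
&\le\sum_{j\in U}\lambda_j\big[(p_j+2\eta)q_j+e^{-L}+\Lambda D(A_j)\big].
\end{aligned}$$
Substitute (11), and use (9) and $(m+2)e^{-L}\le\eta q$. This gives
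$$q\Big(\frac1{10}-34\eta\Big)\le5\Lambda\bigg[D(A)+\sum_{j\in U}\lambda_j\Big(D(A_j)+\frac{q_jD(B_j)}{\Pr[B_j]}\Big)\bigg]=5\Lambda q\sum_i\rho_i\sigma_i^v .$$
The left side exceeds $q/20$, and $\sigma_i\ge\sigma_i^v$. □

For the second part we need a potential function. For any event $E$, let
$$\Phi(E)=\Pr[E]+H(E)/L+e^{-L}.$$
Testing $x_i$ decreases $\Phi(E)$ by $\Delta_i(E)/L$ in expectation. The function $g+h(g)/L$ increases from 0 to 1 on $[0,1]$, so $\Phi$ is monotone under inclusion of events. With Lemma 2 and (3), we also have
$$\Pr[E]+e^{-L}\le\Phi(E)\le\min\{2,\ 2\Pr[E]+2e^{-L}\}. \tag{12}$$
Set $\Psi^v=0$ if $r\le0$, and otherwise set
$$\Psi^v=r\,\Phi(A)+\sum_{j\in U}\min(u_j,r)\,\Phi(A_j)^{1-1/L}\,\Phi(B_j)^{1/L}.$$

**Lemma 5.** *Initially $\Psi^v\le4W$. Crediting a classifier does not increase $\Psi^v$. If step 4 tests $x_i$, the expected new value of $\Psi^v$ is at most $\big(1-\sigma_i^v/(270L^2)\big)\Psi^v$.*

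*Proof.* The initial bound follows from $\Phi\le2$ and $z_v\le W$. Crediting a classifier to $v$ decreases $r$, deletes a term, and replaces $A$ and the remaining $A_j$ by subsets. So it cannot increase $\Psi^v$.

Now suppose step 4 is reached. All values of $\Phi$ lie in $[e^{-L},2]$, so
$$1/6\le\big(\Phi(B_j)/\Phi(A_j)\big)^{1/L}\le6 .$$
By (12), (9), (2) and (10),
$$\Psi^v\le r\Big[2q+2e^{-L}+12\sum_{j\in U}\lambda_j(q_j+e^{-L})\Big]\le r\,(14q+14me^{-L})\le15rq .$$

The function $(s,t)\mapsto s^{1-1/L}t^{1/L}$ is concave, so it lies below its tangent plane at $(\Phi(A_j),\Phi(B_j))$. At that point its partial derivative in $s$ is at least $1/12$. Since $\Phi(B_j)\le3\Pr[B_j]$, its partial derivative in $t$ is at least
$$\frac{\Phi(A_j)}{6L\,\Phi(B_j)}\ge\frac{q_j}{18L\Pr[B_j]} .$$
Therefore the expected decrease in $\Psi^v$ is at least
$$\frac rL\bigg[\Delta_i(A)+\sum_{j\in U}\lambda_j\Big(\frac{\Delta_i(A_j)}{12}+\frac{q_j\Delta_i(B_j)}{18L\Pr[B_j]}\Big)\bigg]\ge\frac{rq\,\sigma_i^v}{18L^2}\ge\frac{\sigma_i^v\,\Psi^v}{270L^2}.\qquad\square$$

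We can now prove the main result.

**Theorem 2.** *Let $0<\varepsilon\le1/2$. Consider $m$ linear threshold classifiers on independent, finitely valued attributes with given distributions and positive costs. Let the votes be positive integers with sum $W$, and let the quotas satisfy $z_0+z_1\le W+1$. There is a randomized algorithm, running in time polynomial in the input size and $1/\varepsilon$, that outputs a valid value with probability at least $1-\varepsilon$ and has expected cost*
$$O\big(\log^5(m/\varepsilon)\,\log(W/\varepsilon)\big)\cdot\mathrm{OPT}.$$
*In particular, the factor is $O(\log^6(m/\varepsilon))$ for the majority vote, and for finding a value predicted by at least $z\le\lceil m/2\rceil$ classifiers.*

*Proof.* We first analyze an ideal version of the algorithm, in which any inaccurate estimate is replaced by the true value.

*Error probability.* When $j$ is credited to $v$, the conditional probability that $f^j\ne v$ is at most $3\gamma$. So some credit is wrong with probability at most $6m\gamma$. When step 2 outputs $v$, the conditional probability of $A^v$ is at most $3\gamma$. If no credit is wrong and $A^v$ does not occur, then $v$ is valid.

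It remains to consider step 3. Let $\Sigma^v$ be the sum of the scores $\sigma_i^v$ of the attributes tested so far, each taken at the time of its test. By Lemma 5,
$$M^v=\Psi^v\exp\big(\Sigma^v/(270L^2)\big)$$
is a non-negative supermartingale with initial value at most $4W$.

If step 3 stops the algorithm, then $\Sigma^0+\Sigma^1>T-1$, because there are at most $n$ tests. Also $\Psi^v>\gamma$ for both $v$, because step 2 did not stop. So $M^v\ge4W/\gamma$ for some $v$. By the maximal inequality for non-negative supermartingales, this has probability at most $2\gamma$. The ideal algorithm therefore errs with probability at most $(6m+5)\gamma$.

*Expected cost.* Let $O_t$ be the optimal expected cost of an exact strategy for the residual problem just before the $t$-th test. Let $s_t$ be the amount added to the counter for that test. Set $O_t=s_t=0$ if there is no $t$-th test. If the test is of $x_i$, then Lemma 4, applied to an optimal residual strategy, gives
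$$\frac1{100\Lambda}\le\sum_k\rho_k\hat\sigma_k\le\frac{\hat\sigma_i}{c_i}\sum_k\rho_kc_k=\frac{s_tO_t}{c_i}.$$
So the total cost is at most $100\Lambda\sum_ts_tO_t$.

The sequence $O_t$ is a non-negative supermartingale with $O_1\le\mathrm{OPT}$. This is because, after a test, one can still follow the previously optimal strategy and use the tested value for free.

Lemma 5 implies $\sigma_i^v\le270L^2$, so the counter never exceeds $T'=T+540L^2+1$. For $a\ge0$, let $\tau(a)$ be the first $t$ with $s_1+\dots+s_t>a$, and put $O_{\tau(a)}=0$ if there is none. This is a stopping time, since $s_t$ is known before the $t$-th test. By optional stopping,
$$\mathbb E\sum_ts_tO_t=\int_0^{T'}\mathbb E\,O_{\tau(a)}\,da\le T'\cdot\mathrm{OPT}.$$
As $W\ge m$, the expected cost is at most $100\Lambda T'\cdot\mathrm{OPT}=O(L^5\log(W/\varepsilon))\cdot\mathrm{OPT}$.

*Implementation.* We estimate probabilities by their frequencies in simulated inputs, which involve no testing cost. By the proof of Lemma 2, $K\Delta_i(E)$ is the mean of $h(G_{N\cup\{i\}}(x))-h(G_N(x))$ over a random input $x$ and a random set $N$ not containing $i$. Each value of $G$ is itself a probability that we can estimate by sampling. Since $\int_0^1h'(g)^2\,dg=1$, we have $|h(g)-h(g')|\le\sqrt{|g-g'|}$. By (10), the denominators in the scores exceed $\gamma$.

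It follows that all estimates have the required accuracy with probability at least $1-\zeta$, in time polynomial in the input size, $1/\varepsilon$ and $\log(1/\zeta)$. Take
$$\zeta=\min\Big\{\gamma,\ \min_ic_i\Big/\sum_ic_i\Big\}.$$
The actual and ideal algorithms differ with probability at most $\zeta$. So the error probability is at most $(6m+6)\gamma\le\varepsilon$.

The expected cost increases by at most $\min_ic_i$, which is at most OPT if $\mathrm{OPT}>0$. If $\mathrm{OPT}=0$, constant classifiers already meet a quota. Empty events always have estimated probability zero, so the algorithm then stops without testing. □

The algorithm uses the classifiers only by evaluating them on simulated inputs. The form (1) is needed only in the analysis.

For monotone ensembles, the benchmark is the best decision tree for the vote.

**Corollary 1.** *Suppose the attributes are binary, all coefficients are non-negative, and $z_0+z_1=W+1$. Then OPT in Theorem 2 is the minimum expected cost of any decision tree that computes the vote without error. In particular, an $m$-term monotone DNF formula can be evaluated with error $\varepsilon$ within a factor $O(\log^6(m/\varepsilon))$ of that minimum, for all positive costs and product distributions.*

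*Proof.* Suppose a partial assignment forces the vote to be $v$. Set every untested attribute to $v'=1-v$. By monotonicity, each classifier that still equals $v$ was certified, and these classifiers meet the quota $z_v$. So every decision tree for the vote is an exact strategy. The converse is immediate. For a DNF formula, use one classifier per term, with unit votes, $z_1=1$ and $z_0=m$. □

One may ask whether the error is needed at all. A simple reduction indicates that it is. The Smallest $k$-Edge Subgraph problem asks for the fewest vertices of an $n$-vertex graph that span $k$ edges. The Almost-Exponential Time Hypothesis states that 3SAT on $n$ variables has no $O(2^{n^{1-\delta}})$-time algorithm for any constant $\delta>0$. Under this hypothesis, Manurangsi [12, Corollary 2] showed that Smallest $k$-Edge Subgraph has no polynomial-time $2^{(\log n)^{1-\delta}}$-approximation for any constant $\delta>0$.

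**Proposition 1.** *Assume the Almost-Exponential Time Hypothesis, and fix $0<\delta<1$. No deterministic polynomial-time exact algorithm for the majority vote has approximation factor $2^{(\log m)^{1-\delta}}$. This holds even with binary attributes, unit costs and non-negative coefficients.*

*Proof.* Take a graph with $n$ vertices and $e\ge k\ge1$ edges, and let $\kappa$ be its optimum. Create a unit-cost attribute for each vertex, equal to 1 with probability $1-1/(2n^2)$. For each edge $\{i,i'\}$, create the classifier $x_i+x_{i'}\ge2$. Add $e-k$ classifiers that are always 1, and $k-1$ that are always 0. Then $m=2e-1\le n^2$.

On the all-ones input, a set of tests certifies a majority exactly when it spans $k$ edges. This input has probability at least $1-1/(2n)$. Testing an optimal vertex set first shows that $\mathrm{OPT}\le\kappa+1/2\le2\kappa$.

An exact $\alpha$-approximation algorithm, run on the all-ones input, therefore finds at most $4\alpha\kappa$ vertices spanning $k$ edges. For $\alpha=2^{(\log m)^{1-\delta}}$ and large $n$, we have $4\alpha\le2^{(\log n)^{1-\delta/2}}$, contradicting [12]. □

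Several questions remain. We do not know the best exponent of $\log(m/\varepsilon)$, or whether the dependence on $W$ can be removed. Theorem 2 also does not compare the algorithm with strategies that may themselves err, or with strategies that infer the vote of a non-monotone ensemble without determining enough of its members. It would be interesting to know whether a polylogarithmic factor is possible for general ensembles against those benchmarks.
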